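# A primal-dual method for linearly constrained variational inequalities that are co-coercive only on the feasible set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variational inequality VI(f, S), where S is cut out of a simple closed convex set 𝒳 by linear equalities and inequalities. Sun's convergence theorem for this problem requires a Karush–Kuhn–Tucker (KKT) point and co-coercivity of f on all of 𝒳. We keep the first requirement and weaken the second: f may differ from a μ-co-coercive map by τ times the constraint violation. This covers every f that is Lipschitz on 𝒳 and co-coercive only on S, provided the constraints satisfy a linear error bound. We give a method that uses no line search and no projection onto S, and that converges to a KKT point without knowing τ. Let R be the initial distance to the KKT set and κ a bound on the norm of the constraint matrix. If τ is known, the method reaches KKT residual ε ≤ R/μ with O(R/(με)) evaluations of f and O(R/(με) + (κR/ε)(1 + τ log(2R/(με)))) matrix-vector products. For τ ≥ 1 and μκτ ≥ 24, we prove that among deterministic methods in high dimension the first count is optimal and the second is optimal up to the logarithm.

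**Keywords.** Variational inequality; Co-coercivity; Linear constraints; Global convergence; Oracle complexity.

**AMS Subject Classification:** 90C33, 90C30, 65K15

## 1 Introduction

Let $\mathcal X\subset R^n$ be a nonempty closed convex set with an inexpensive projection, and let $f:\mathcal X\to R^n$ be available only through its values. The problem VI$(f,S)$ asks for $x^*\in S$ with

$$(x-x^*)^\top f(x^*)\ge 0\quad\forall x\in S,\qquad S=\{x\in\mathcal X\mid Ax=b,\ Cx\le d\},\tag{1}$$

where $A\in R^{m\times n}$ and $C\in R^{l\times n}$. A map $f$ is $\mu$-co-coercive on a set if

$$(x-x')^\top(f(x)-f(x'))\ge\mu\|f(x)-f(x')\|^2$$

for all $x,x'$ in that set. General background can be found in [2].

Building on Zhang and Han [3] and on Zhou, Chen and Han [4], Sun [1] gave a method for (1) that needs neither slack variables nor a line search. Theorem 3.1 of [1] states that it converges to a KKT point, provided one exists and $f$ is co-coercive on $\mathcal X$. No rate is given.

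Much more is now known under that hypothesis. Primal-dual splitting [5, 6] converges with one evaluation of $f$ per iteration. Anchored and related methods reduce the residual at the rate $O(1/k)$, or even $o(1/k)$ [7–11], and the order $1/k$ cannot be improved in the worst case [12]. Sliding methods count the evaluations of different operators separately [13]; see [14] for functional constraints. Applied to (1) through its KKT system, these results rest on monotonicity of $f$ at infeasible points.

Problem (1), however, depends only on the restriction of $f$ to $S$. Models often provide monotonicity only there, as in the stable games of [15]. In that case the KKT operator need not be monotone. Take

$$\mathcal X=R^2,\qquad S=\{x\mid x_2=0\},\qquad f(x)=(x_2,0).$$

Here $f$ vanishes on $S$, and the KKT operator is $Q(w)=(x_2,-y,x_2)$ with $w=(x,y)$. For each KKT point $w^*$,

$$(w-w^*)^\top Q(w)=(x_1-x_1^*)x_2 .$$

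An augmented Lagrangian term only adds a multiple of $x_2^2$, so monotonicity cannot be elicited in the sense of [16]. Since $\|Q(w)\|$ does not depend on $x_1$, the weak Minty condition of [17] fails as well.

One can avoid this difficulty by projecting onto $S$, but every iteration then contains an inner optimization problem. For polyhedral $\mathcal X$, the inner problems can be solved at a linear rate governed by an error bound for their duals, and the overhead is logarithmic. For general $\mathcal X$, the standard first-order guarantees for them are sublinear, and the overhead is a power of $1/\varepsilon$.

In this paper we assume only that $f$ is within $\tau$ times the constraint violation of some $\mu$-co-coercive map. The setting of [1] is the case $\tau=0$. The assumption also holds whenever $f$ is co-coercive on $S$, Lipschitz on $\mathcal X$, and the constraints satisfy a linear error bound. Given a KKT point, we prove the following.

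- Global convergence persists, and $\tau$ need not be known.
- When $\tau$ is known, the number of evaluations of $f$ has the same optimal order $1/\varepsilon$ as for $\tau=0$. The number of matrix-vector products has order $\varepsilon^{-1}\log(1/\varepsilon)$, for every closed convex $\mathcal X$.
- For $\mu\kappa\tau\ge24$, every deterministic method needs order $\tau\kappa R/\varepsilon$ products in high dimension. Hence the dependence on $\tau$ is unavoidable.

For $\tau=0$ these bounds recover the known order $1/\varepsilon$. The new part is $\tau>0$, for which we know of no earlier result of this kind.

The proof starts from Kirszbraun's theorem, which turns the loss of monotonicity into an evaluation error proportional to the residual. We then build an iteration that keeps the rate $1/k$ under relative errors of order $1/\log k$. It does so by anchoring to running averages on all dyadic time scales.

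Several tools are borrowed. Summing monotonicity inequalities over time lags is the multiplier technique of Zames and Falb [18], brought to optimization in [19]. The outer correction is the hybrid proximal extragradient step of [20]. Measuring the inner error against an extrapolated point follows the idea of [9, 21], and reusing one value of $f$ for many matrix products is sliding [13].

Section 2 fixes the assumptions and the geometry. Section 3 contains the algorithm and the main theorem. The lower bound is proved in Section 4, and Section 5 concludes.

## 2 Preliminaries

Write $P_D$ for the projection onto a closed convex set $D$ and $N_D$ for its normal cone. Collect the multipliers in $\lambda=(y,z)\in\Lambda:=R^m\times R^l_+$, and put

$$K=\begin{pmatrix}-A\\ C\end{pmatrix},\quad \bar b=\begin{pmatrix}-b\\ d\end{pmatrix},\quad w=\begin{pmatrix}x\\ \lambda\end{pmatrix},\quad Q(w)=\begin{pmatrix}f(x)+K^\top\lambda\\ \bar b-Kx\end{pmatrix},\quad \mathcal W=\mathcal X\times\Lambda .$$

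As in [1], the KKT set is $\mathcal W^*=\{w\in\mathcal W\mid 0\in Q(w)+N_{\mathcal W}(w)\}$. We measure accuracy by

$$\operatorname{res}(w)=\operatorname{dist}\big(0,\,Q(w)+N_{\mathcal W}(w)\big).$$

The projection residual $e(w,\beta)$ of [1] satisfies $\|e(w,\beta)\|\le\beta\operatorname{res}(w)$. The constraint violation is

$$\operatorname{viol}(x)=\big(\|Ax-b\|^2+\|(Cx-d)_+\|^2\big)^{1/2}=\operatorname{dist}(Kx-\bar b,\Lambda^\circ),$$

where $\Lambda^\circ$ is the polar cone of $\Lambda$. A *product* means a multiplication by $K$ or $K^\top$. We fix a known $\kappa>0$ with $\kappa\ge\|K\|$.

**Assumptions.**

- (A1) There are $\mu>0$, $\tau\ge0$ and a map $\bar f$, $\mu$-co-coercive on $\mathcal X$, such that $\|f(x)-\bar f(x)\|\le\tau\operatorname{viol}(x)$ for all $x\in\mathcal X$.
- (A2) $\mathcal W^*$ is nonempty.

The algorithm uses $\mu$, but never $\bar f$.

**Lemma 2.1.** Let $f$ be $\mu$-co-coercive on $S\neq\emptyset$ and $L$-Lipschitz on $\mathcal X$. Suppose that

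$$\operatorname{dist}(x,S)\le H\operatorname{viol}(x)\qquad\forall x\in\mathcal X.\tag{2}$$

Then (A1) holds with $\tau=(L+1/\mu)H$.

**Proof.** A map $f$ is $\mu$-co-coercive on a set exactly when $I-2\mu f$ is nonexpansive there. By Kirszbraun's theorem [22], the restriction of $I-2\mu f$ to $S$ has a nonexpansive extension $V:R^n\to R^n$. The map $\bar f=(I-V)/(2\mu)$ is $\mu$-co-coercive, hence $1/\mu$-Lipschitz, and it agrees with $f$ on $S$. Comparing both maps with their common value at $P_S[x]$ gives $\|f(x)-\bar f(x)\|\le(L+1/\mu)\operatorname{dist}(x,S)$. Q.E.D.

Condition (2) holds for every polyhedral $\mathcal X$ with $S\ne\emptyset$ [23], in particular for the orthants and boxes considered in [1]. It also holds when $\mathcal X$ is compact and $S$ meets its relative interior, by [23, 24].

We shall give the constraints a weight $\Gamma\ge1$. The *geometry* $\Gamma$ consists of the inner product

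$$\langle w,w'\rangle=x^\top x'+\Gamma^{-2}\lambda^\top\lambda',$$

its norm, and the operators

$$F(w)=\mu(f(x),0),\qquad \bar F(w)=\mu(\bar f(x),0),$$

$$B(w)=\mu\big(K^\top\lambda,\ \Gamma^2(\bar b-Kx)\big),\qquad G=B+N_{\mathcal W}.$$

Because $\mathcal W$ is a product set, $P_{\mathcal W}$ and $N_{\mathcal W}$ are the same in all these geometries. In geometry $\Gamma$:

- the linear part of $B$ is skew, with norm at most $\mu\kappa\Gamma$, so $G$ is maximal monotone;
- $\bar F$ is 1-co-coercive on $\mathcal W$;
- $0\in G(x,0)$ for every $x\in S$;
- $\mathcal W^*$ is the zero set of both $F+G$ and $\bar F+G$, since $f=\bar f$ on $S$.

Until Section 4, norms of primal-dual vectors are taken in the current geometry.

**Lemma 2.2.** Let $a\in G(w)$ and $\eta=\tau/\Gamma$. Then $\operatorname{res}(w)\le\|F(w)+a\|/\mu$. Moreover, every vector $q$ with the same $\lambda$-block as $a$ satisfies

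$$\operatorname{viol}(x)\le\frac{\|q\|}{\mu\Gamma},\qquad \|F(w)-\bar F(w)\|\le\eta\|q\|.\tag{3}$$

**Proof.** We have $F(w)+a=\mu(r_x,\Gamma^2r_\lambda)$ for some $r\in Q(w)+N_{\mathcal W}(w)$. Its squared norm is $\mu^2(\|r_x\|^2+\Gamma^2\|r_\lambda\|^2)$, which gives the first claim. Next, $r_\lambda=\bar b-Kx+\nu$ with $\nu\in N_\Lambda(\lambda)\subset\Lambda^\circ$. Hence $\operatorname{viol}(x)\le\|r_\lambda\|\le\|q\|/(\mu\Gamma)$. The last inequality in (3) follows from (A1). Q.E.D.

Our inner solver is the composite fast extragradient method; see [10, Theorem 4.1] and [21, Theorem 3.3 and (18)]. Let $\Psi$ be monotone and $\ell$-Lipschitz on the whole space, and let $0\in\Psi(w^\circ)+N_{\mathcal W}(w^\circ)$. Started at $p_0\in\mathcal W$, that method produces $p_i\in\mathcal W$ and $\nu_i\in N_{\mathcal W}(p_i)$ with

$$\|\Psi(p_i)+\nu_i\|\le 2\ell\|p_0-w^\circ\|/i .\tag{4}$$

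Each step uses two values of $\Psi$ and one projection.

**Lemma 2.3.** Given $t\in[1,3]$ and vectors $g,\tilde w$, one can compute $w\in\mathcal W$ and $a\in G(w)$ with

$$\|a+tw-g\|\le\tfrac1{32}\|w-\tilde w\|$$

using $O(1+\mu\kappa\Gamma)$ products and projections, and no value of $f$.

**Proof.** Take $\Psi(w)=B(w)+tw-g$, $\ell=\mu\kappa\Gamma+3$, $p_0=P_{\mathcal W}[\tilde w]$ and $i=\lceil66\ell\rceil$. Put $w=p_i$, $a=B(w)+\nu_i$ and $e=a+tw-g$. Strong monotonicity shows that $w^\circ$ exists and that $\|w-w^\circ\|\le\|e\|$. By (4),

$$33\|e\|\le\|\tilde w-w^\circ\|\le\|w-\tilde w\|+\|e\|.$$

This is the claim. Q.E.D.

## 3 Algorithm and global convergence

The algorithm runs in stages, each of which approximates one long proximal step. We have not tried to optimize the numerical constants.

**Procedure 3.1. One stage**

The input is a geometry $\Gamma$, an integer $J\ge1$, a center $c$, and a pair $w_0\in\mathcal W$, $a_0\in G(w_0)$.

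**Step 0.** Set

$$\rho=2^{-J},\qquad N=2^{32}/\rho,\qquad \varphi_k=\max\{1-k\rho,0\},\qquad u_0=F(w_0)+a_0+\rho(w_0-c).$$

Set $w_{-1}=w_0$, $e_0=0$, and $p^j_0=w_0$ for $j=1,\dots,J$.

**Step 1.** For $k=1,\dots,N$, use Lemma 2.3 to find $w_k\in\mathcal W$, $a_k\in G(w_k)$ and $e_k$ such that

$$w_k-w_{k-1}+\frac1J\sum_{j=1}^J2^{-j}(w_k-p^j_{k-1})+\rho(w_k-c)+F(w_{k-1})+a_k=\varphi_ku_0+e_k-e_{k-1},\tag{5}$$

$$\|e_k\|\le\tfrac1{32}\|w_k-2w_{k-1}+w_{k-2}\|.\tag{6}$$

Then update the running averages:

$$p^j_k=p^j_{k-1}+2^{-j}(w_k-p^j_{k-1}),\qquad j=1,\dots,J.$$

**Step 2.** Return a pair $(w_k,a_k)$, $1\le k\le N$, for which $u_k:=F(w_k)+a_k+\rho(w_k-c)$ has the smallest norm.

The coefficient of $w_k$ in (5) lies in $[1,3]$, so Lemma 2.3 applies with $\tilde w=2w_{k-1}-w_{k-2}$. Each $k$ costs one new value of $f$, taken at a point of $\mathcal X$.

**Algorithm 3.1. A primal-dual method with averaged anchors**

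**Step 0.** Choose $w^{\rm in}=(x^{\rm in},\lambda^{\rm in})\in\mathcal W$ and weights with $1\le\Gamma_1$ and $\Gamma_s\le\Gamma_{s+1}\le4\Gamma_s$. In geometry $\Gamma_0:=\Gamma_1$, use Lemma 2.3 twice to find $a'\in G(w')$ and $a^0\in G(w^0)$ with

$$\|a'+w'-(x^{\rm in},0)\|\le\tfrac1{32}\|w'-(x^{\rm in},0)\|,$$

$$\|F(w')+a^0+w^0-w^{\rm in}\|\le\tfrac1{32}\|w^0-w^{\rm in}\|.$$

Set $c^1=(\hat x^0,\hat\lambda^0)=w^{\rm in}$ and $s=1$.

**Step 1.** Multiply the $\lambda$-block of $a^{s-1}$ by $(\Gamma_s/\Gamma_{s-1})^2$. The result belongs to $G(w^{s-1})$ in geometry $\Gamma_s$. Starting from this pair, run Procedure 3.1 with $\Gamma=\Gamma_s$, $J=s$ and $c=c^s$. Denote its output by $(w^s,a^s)$, where $w^s=(x^s,\lambda^s)$.

**Step 2.** Set $q^s=F(w^s)+a^s$ and $c^{s+1}=c^s-2^sq^s$.

**Step 3.** Update a second multiplier estimate by

$$\hat x^s=P_{\mathcal X}\Big[\hat x^{s-1}-\tfrac1{2\kappa}\big(f(x^s)+K^\top\hat\lambda^{s-1}\big)\Big],$$

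$$\hat\lambda^s=P_\Lambda\Big[\hat\lambda^{s-1}+\tfrac1{2\kappa}\big(K(2\hat x^s-\hat x^{s-1})-\bar b\big)\Big].$$

Increase $s$ by one and return to Step 1.

**Remark 3.1.** The two multiplier sequences have different roles. The vector $\lambda^s$ certifies the small residual at $x^s$. The sequence $\hat\lambda^s$ is the one whose convergence we prove. Step 3 has no influence on the other steps.

We first analyze one stage. For $\theta\in[-\pi,\pi]$, write $\zeta=e^{-i\theta}$ and $\sigma=|1-\zeta|\in[0,2]$. Let $\bar h$ be the power of two with $1/(J\rho)\le\bar h<2/(J\rho)$, and let $\mathcal H=\{1,2,4,\dots,\bar h\}$. Define

$$D(\theta)=\rho+\frac1J\sum_{j=1}^J\operatorname{Re}\frac{2^{-j}(1-\zeta)}{1-(1-2^{-j})\zeta},\qquad M(\theta)=\sum_{h\in\mathcal H}\frac{|1+\zeta+\dots+\zeta^{h-1}|^2}{h}.$$

**Lemma 3.1.** Every summand in $D$ is nonnegative, and

$$1\le M\le\frac4{J\rho},\qquad \sigma M\le8,\qquad MD\ge\frac1{15J}.\tag{7}$$

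**Proof.** We may assume $\theta\neq0$. For $0<\gamma\le1/2$, direct calculation gives

$$\operatorname{Re}\frac{\gamma(1-\zeta)}{1-(1-\gamma)\zeta}=\frac{\gamma(1-\gamma/2)\sigma^2}{\gamma^2+(1-\gamma)\sigma^2}\ge\frac34\cdot\frac{\gamma\sigma^2}{\gamma^2+\sigma^2}\ge0.$$

If $\sigma\ge\rho$, some $\gamma\in\{2^{-1},\dots,2^{-J}\}$ lies in $[\sigma/4,\sigma]$. The corresponding term is at least $3\sigma/17\ge\sigma/6$. Hence, for all $\theta$,

$$D\ge\max\{\rho,\ \sigma/(6J)\}.\tag{8}$$

The term $h=1$ gives $M\ge1$. The term with index $h$ is at most $\min\{h,4/(h\sigma^2)\}$. Thus $M\le2\bar h\le4/(J\rho)$. Splitting the sum at $h=2/\sigma$ and summing two geometric series gives $M\le8/\sigma$.

Now take the largest $h\in\mathcal H$ with $h|\theta|\le\pi$. Then

$$|1+\dots+\zeta^{h-1}|=\frac{|\sin(h\theta/2)|}{|\sin(\theta/2)|}\ge\frac{2h}{\pi}.$$

Either $h=\bar h$, or $h>\pi/(2|\theta|)\ge1/\sigma$. Therefore $M\ge\frac25\min\{\bar h,1/\sigma\}$. Together with (8), this yields

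$$MD\ge\tfrac25\min\{\bar h\rho,\ 1/(6J)\}=\frac1{15J}.$$

Q.E.D.

For a sequence $y$, write $\Delta y_k=y_k-y_{k-1}$ and $\|y\|_2=(\sum_k\|y_k\|^2)^{1/2}$. Let $E$ be the causal convolution

$$(Ey)_k=\frac1J\sum_{j=1}^J\sum_{i\ge0}2^{-j}(1-2^{-j})^iy_{k-i}.$$

Its kernel is nonnegative with total mass one, so $\|Ey\|_2\le\|y\|_2$. The real part of the Fourier symbol of $E\Delta$ is $D-\rho$.

For the analysis, we extend the stage to all integers $k$.

- For $k\le0$, put $w_k=p_k^j=w_0$, $a_k=a_0$, $e_k=0$ and $\varphi_k=1$.
- For $k>N$, continue (5) with $e_k=0$ and with $\bar F$ in place of $F$. This is possible because $G$ is maximal monotone.

Set

$$v=\Delta w,\qquad \delta_k=F(w_k)-\bar F(w_k),\qquad \bar u=u_0-\delta_0.$$

Let $\xi_k=\varphi_k\delta_0-\delta_{k-1}$ for $1\le k\le N$, and $\xi_k=0$ otherwise.

The increments of $p^j$ satisfy $\Delta p^j_k=(1-2^{-j})\Delta p^j_{k-1}+2^{-j}v_k$. Hence the averaged sum in (5) equals $(Ev)_k$. Consequently, for every integer $k$,

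$$v_k+(Ev)_k+\rho(w_k-c)+\bar F(w_{k-1})+a_k=g_k,\qquad g_k:=\varphi_k\bar u+\Delta e_k+\xi_k,\tag{9}$$

and $\|e_k\|\le\|\Delta v_k\|/32$.

The next lemma is the main estimate. It shows that evaluation errors are amplified only by a factor of order $J=\log_2(1/\rho)$.

**Lemma 3.2.** The sequence $v$ is square summable, and

$$\|v\|_2\le\frac{60\|\bar u\|}{\sqrt\rho}+120J\|\xi\|_2 .\tag{10}$$

**Proof.** Fix a lag $h\ge1$ and put $y_k=w_k-w_{k-h}$. Subtract (9) at $k-h$ from (9) at $k$, and take the inner product with $y_k$.

Monotonicity of $G$ gives $\langle a_k-a_{k-h},y_k\rangle\ge0$. With $r=\bar F(w_{k-1})-\bar F(w_{k-1-h})$, co-coercivity gives

$$\langle r,y_k\rangle=\langle r,y_{k-1}\rangle+\langle r,\Delta y_k\rangle\ge\|r\|^2-\|r\|\|\Delta y_k\|\ge-\tfrac14\|\Delta y_k\|^2.$$

Therefore

$$\langle y_k,\Delta y_k+(E\Delta y)_k\rangle-\tfrac14\|\Delta y_k\|^2+\rho\|y_k\|^2\le\langle y_k,g_k-g_{k-h}\rangle.\tag{11}$$

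*Square summability.* Take $h=1$, so that $y=v$, and sum (11) over $k\le T$. We have

$$\sum_{k\le T}\langle v_k,\Delta v_k\rangle\ge\frac12\sum_{k\le T}\|\Delta v_k\|^2.$$

Also $\sum_{k\le T}\langle v_k,(E\Delta v)_k\rangle\ge0$. Indeed, by causality we may replace $v$ by its truncation at $T$, and then Parseval's identity and $D\ge\rho$ apply. It follows that

$$\rho\sum_{k\le T}\|v_k\|^2\le\sum_{k\le T}\langle v_k,\Delta g_k\rangle .$$

Since $\Delta g$ has finite support, the right side is constant for large $T$. Thus $v$ is square summable.

*Combining the lags.* Let a hat denote the Fourier transform, and let $\int$ denote the mean over $[-\pi,\pi]$. The sequences $y$ and $(g_k-g_{k-h})_k$ are obtained from $v$ and $\Delta g$ by the same filter, with symbol $1+\zeta+\dots+\zeta^{h-1}$.

Sum (11) over all $k$, divide by $h$, and sum over $h\in\mathcal H$. Since $\operatorname{Re}(1-\zeta)=\sigma^2/2$, Parseval's identity gives

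$$\int M\Big(\frac{\sigma^2}4+D\Big)\|\hat v\|^2\le\int M\|\hat v\|\Big(|\widehat{\Delta\varphi}|\,\|\bar u\|+\sigma^2\|\hat e\|+\sigma\|\hat\xi\|\Big).\tag{12}$$

By (7), the left side is at least

$$\tfrac14\|\Delta v\|_2^2+\frac{\|v\|_2^2}{15J}.$$

We have $\|\Delta\varphi\|_2=\sqrt\rho$. By (7) and the Cauchy–Schwarz inequality, the three terms on the right of (12) are at most

$$\frac{4\|\bar u\|}{J\sqrt\rho}\|v\|_2,\qquad 8\|\Delta v\|_2\|e\|_2\le\tfrac14\|\Delta v\|_2^2,\qquad 8\|v\|_2\|\xi\|_2 .$$

The terms in $\|\Delta v\|_2^2$ cancel, and (10) follows. Q.E.D.

**Lemma 3.3.** Suppose that $\eta=\tau/\Gamma\le2^{-41}/J$, and let $U=\|u_0\|+\|F(w_0)+a_0\|$. Then the pair returned by Procedure 3.1 satisfies $\|u_k\|\le U/128$.

**Proof.** By the definition of $u_0$ and by (3),

$$\rho\|w_0-c\|\le U,\qquad\|\delta_0\|\le\eta U,\qquad\|\bar u\|\le U.$$

Also $\|\Delta e\|_2\le\|v\|_2/8$, so

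$$\|v+Ev-\Delta e\|_2\le3\|v\|_2.\tag{13}$$

For $1\le k\le N$, equation (5) reads

$$F(w_{k-1})+a_k=-(v+Ev-\Delta e)_k-\rho(w_k-c)+\varphi_ku_0.\tag{14}$$

The left side has the same $\lambda$-block as $a_k$. By (3), $\|\delta_k\|$ is therefore at most $\eta$ times the norm of (14). Moreover,

$$\rho\|w_k-c\|\le U+\rho\sqrt N\|v\|_2 .$$

Since $\rho N=2^{32}$, both $(\sum_{k=0}^N\|\delta_k\|^2)^{1/2}$ and $\|\xi\|_2$ are at most

$$\Xi:=\eta\big((3+\rho N)\|v\|_2+4\sqrt N\,U\big)\le\frac{2^{-41}}J\Big(2^{33}\|v\|_2+2^{18}\frac U{\sqrt\rho}\Big).$$

Substituting this in (10) gives $\|v\|_2\le61U/\sqrt\rho+\frac12\|v\|_2$. Hence

$$\|v\|_2\le\frac{122U}{\sqrt\rho},\qquad\Xi\le\frac U{\sqrt\rho}.$$

By (14),

$$u_k=F(w_k)-F(w_{k-1})-(v+Ev-\Delta e)_k+\varphi_ku_0 .$$

Here $\|F(w_k)-F(w_{k-1})\|\le\|v_k\|+\|\delta_k\|+\|\delta_{k-1}\|$, and $\sum_{k\ge1}\varphi_k^2\le1/\rho$. Using (13), we obtain

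$$\Big(\sum_{k=1}^N\|u_k\|^2\Big)^{1/2}\le4\|v\|_2+2\Xi+\frac U{\sqrt\rho}\le\frac{491U}{\sqrt\rho}.$$

The smallest $\|u_k\|$ is thus at most $491U/\sqrt{\rho N}=491U/2^{16}\le U/128$. Q.E.D.

We turn to the outer iteration. Let $\|\cdot\|_s$ and $\langle\cdot,\cdot\rangle_s$ refer to geometry $\Gamma_s$. These norms are nonincreasing in $s$ and never exceed the Euclidean norm. Put

$$\eta_s=\tau/\Gamma_s,\qquad\alpha_s=\|w^s-c^s\|_s,\qquad\beta_s=\|w^s-c^{s+1}\|_s .$$

By Step 2,

$$\beta_s=2^s\|q^s+2^{-s}(w^s-c^s)\|_s,\qquad\|q^s\|_s\le2^{-s}(\alpha_s+\beta_s).\tag{15}$$

For $w^*\in\mathcal W^*$, define

$$\Phi_s(w^*)=\|c^s-w^*\|_s^2+2\beta_s^2 .$$

**Lemma 3.4.** Suppose that $\Gamma_s\ge2^{41}\tau s$ for all $s\ge s_0$, where $s_0\ge1$. Then $\Phi_s(w^*)$ converges for each $w^*\in\mathcal W^*$, and

$$\sum_{s\ge s_0}(\alpha_s^2+\beta_s^2)\le4\Phi_{s_0}(w^*).\tag{16}$$

**Proof.** Let $s\ge s_0$. The rescaling at the start of stage $s+1$ multiplies the norm of $q^s$ by at most $\Gamma_{s+1}/\Gamma_s\le4$. By (15), the number $U$ of that stage is at most $17\cdot2^{-(s+1)}(\alpha_s+\beta_s)$. Lemma 3.3 then gives $\beta_{s+1}\le\frac{17}{128}(\alpha_s+\beta_s)$, so

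$$\beta_{s+1}^2\le\tfrac1{16}(\alpha_s^2+\beta_s^2).\tag{17}$$

Monotonicity of $G$, co-coercivity of $\bar F$ and (3) imply

$$\langle q^s,w^s-w^*\rangle_s\ge\mu^2\|\bar f(x^s)-\bar f(x^*)\|^2-\eta_s\|q^s\|_s\|w^s-w^*\|_s.\tag{18}$$

Write $R_s=\|c^s-w^*\|_s$. From $c^s-c^{s+1}=2^sq^s$, together with (15) and (18),

$$\begin{aligned}R_{s+1}^2\le\|c^{s+1}-w^*\|_s^2&=R_s^2-\alpha_s^2+\beta_s^2-2^{s+1}\langle q^s,w^s-w^*\rangle_s\\ &\le R_s^2-\alpha_s^2+\beta_s^2+2\eta_s(\alpha_s+\beta_s)(\alpha_s+R_s)\\ &\le(1+16\eta_s^2)R_s^2-\alpha_s^2+\beta_s^2+\tfrac14(\alpha_s^2+\beta_s^2).\end{aligned}$$

The last line uses $\eta_s\le1/32$ and

$$2\eta_s(\alpha_s+\beta_s)R_s\le\tfrac1{16}(\alpha_s+\beta_s)^2+16\eta_s^2R_s^2 .$$

Adding twice (17) yields

$$\Phi_{s+1}\le(1+16\eta_s^2)\Phi_s-\tfrac12(\alpha_s^2+\beta_s^2).$$

Since $\eta_s\le2^{-41}/s$, we have $\sum_{s\ge s_0}16\eta_s^2\le1/2$. Therefore $\Phi_s\le2\Phi_{s_0}$ and $\Phi_s$ converges. Summing the last inequality gives (16). Q.E.D.

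**Lemma 3.5.** Suppose that $\Gamma_1\ge2^{41}\tau$. Let $w^*\in\mathcal W^*$ be at Euclidean distance $R$ from $w^{\rm in}$. Then $\Phi_1(w^*)\le3R^2$.

**Proof.** We work in geometry $\Gamma_1$. Suppose that $a\in G(w)$, $a^\circ\in G(w^\circ)$ and $\|g+a+w-c\|\le\|w-c\|/32$. Monotonicity gives

$$\|w-w^\circ\|\le\|(w+a)-(w^\circ+a^\circ)\|\le\tfrac1{32}\|w-c\|+\|c-w^\circ\|+\|g+a^\circ\|.$$

It follows that

$$\max\{\|w-c\|,\ \|g+a\|\}\le\tfrac{33}{31}\big(2\|c-w^\circ\|+\|g+a^\circ\|\big).\tag{19}$$

Apply (19) to the first computation in Step 0, with $g=a^\circ=0$ and $w^\circ=(x^*,0)$. This gives $\|a'\|\le3R$ and $\|x'-x^*\|\le4R$. By (3), $\|F(w')-F(w^*)\|\le5R$.

Apply (19) to the second computation, with $g=F(w')$, $w^\circ=w^*$ and $a^\circ=-F(w^*)$. Both $\|w^0-w^{\rm in}\|$ and $\|F(w')+a^0\|$ are then at most $8R$. By (3), $\|F(w^0)-F(w^*)\|\le10R$. Consequently $\|F(w^0)+a^0\|\le23R$.

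The first stage has $\rho=1/2$, so $U\le50R$. Lemma 3.3 gives $\beta_1\le2U/128\le R$, and the claim follows. Q.E.D.

These lemmas lead to the main result.

**Theorem 3.1.** Assume (A1) and (A2), and let $R$ be the Euclidean distance from $w^{\rm in}$ to $\mathcal W^*$. The first $s$ stages of Algorithm 3.1 use $O(2^s)$ evaluations of $f$ and $O(2^s(1+\mu\kappa\Gamma_s))$ products and projections.

**(a)** Suppose that $\Gamma_s\ge2^{41}\tau s$ for all sufficiently large $s$. This holds for $\Gamma_s=s^2$, whatever the value of $\tau$. Then $x^s$ converges to a solution of VI$(f,S)$, the pair $(x^s,\hat\lambda^s)$ converges to a point of $\mathcal W^*$, and $\operatorname{res}(w^s)=o(2^{-s})$.

**(b)** If $\Gamma_s\ge2^{41}\tau s$ for every $s\ge1$, then

$$\operatorname{res}(w^s)\le\frac{5R}{\mu\,2^s}\qquad\text{for every }s\ge1.$$

In particular, take $\Gamma_s=1+2^{41}\tau s$ and $0<\varepsilon\le R/\mu$. A point with residual at most $\varepsilon$ is then obtained after

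$$O\Big(\frac R{\mu\varepsilon}\Big)$$

evaluations of $f$, and

$$O\Big(\frac R{\mu\varepsilon}+\frac{\kappa R}\varepsilon\Big(1+\tau\log\frac{2R}{\mu\varepsilon}\Big)\Big)\tag{20}$$

products and projections. The constants in these counts are absolute.

**Proof.** Stage $s$ has $2^{32+s}$ steps. The operation counts follow from Lemma 2.3 and a geometric sum. By Lemma 2.2 and (15),

$$\operatorname{res}(w^s)\le\frac{\alpha_s+\beta_s}{\mu\,2^s}.\tag{21}$$

In case (b), Lemmas 3.4 and 3.5 give $\alpha_s+\beta_s\le\sqrt{24}\,R\le5R$. Taking $s=\lceil\log_2(5R/(\mu\varepsilon))\rceil$ proves (b).

In case (a), Lemma 3.4 gives $\alpha_s,\beta_s\to0$, so (21) yields $\operatorname{res}(w^s)=o(2^{-s})$. The same lemma shows that

$$\|w^s-w^*\|_s\ \text{ converges for every }w^*\in\mathcal W^*.\tag{22}$$

In particular, $\{x^s\}$ is bounded. It remains to prove convergence.

*The solution set.* Fix $(x^*,\lambda^*)\in\mathcal W^*$ and put $f^*=f(x^*)$. Let $x$ be any solution of (1). Adding the variational inequalities for $x$ and $x^*$ and using co-coercivity on $S$ gives $f(x)=f^*$. Thus $x$ minimizes the linear function $u\mapsto u^\top f^*$ over $S$.

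The Lagrangian of this minimization problem is

$$\mathcal L(u,\lambda)=u^\top f^*+\lambda^\top(Ku-\bar b),\qquad (u,\lambda)\in\mathcal X\times\Lambda,$$

and $(x^*,\lambda^*)$ is a saddle point of it. Any minimizer, paired with the multiplier of any saddle point, is again a saddle point. Therefore

$$(x,\lambda')\in\mathcal W^*\quad\text{whenever $x$ solves (1) and $(x',\lambda')$ is a saddle point of $\mathcal L$}.\tag{23}$$

*Cluster points.* By (3), $\operatorname{viol}(x^s)\to0$, and hence $f(x^s)-\bar f(x^s)\to0$. For $u\in S$ we have $0\in G(u,0)$, so $\langle a^s,w^s-(u,0)\rangle_s\ge0$. Therefore

$$\mu\,(x^s-u)^\top f(x^s)\le\|q^s\|_s\,\|w^s-(u,0)\|_s\to0.$$

Since $\bar f$ is continuous and equals $f$ on $S$, every cluster point of $\{x^s\}$ solves (1).

*Primal convergence.* Let $x'$ and $x''$ be cluster points. By (23), both $(x',\lambda^*)$ and $(x'',\lambda^*)$ lie in $\mathcal W^*$. By (22), the difference

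$$\|w^s-(x',\lambda^*)\|_s^2-\|w^s-(x'',\lambda^*)\|_s^2=\|x^s-x'\|^2-\|x^s-x''\|^2$$

converges. Its limit equals both $-\|x'-x''\|^2$ and $\|x'-x''\|^2$. Hence $x'=x''$, and $x^s$ converges to a solution $x^\infty$.

*Convergence of the multipliers.* From (18), (15), (22) and (3),

$$\|f(x^s)-f^*\|=O(2^{-s/2}),$$

which is summable. If $f(x^s)$ is replaced by $f^*$, Step 3 becomes the Chambolle–Pock iteration [25] for $\mathcal L$. This is the proximal point iteration for the saddle operator of $\mathcal L$ in the positive definite metric

$$\begin{pmatrix}2\kappa I&-K^\top\\-K&2\kappa I\end{pmatrix};$$

see [26]. Because projections are nonexpansive, the actual Step 3 differs from this exact step by $O(\|f(x^s)-f^*\|)$.

In finite dimension, a proximal point iteration with constant step and summable errors converges to a zero whenever one exists [27, Theorem 1]. Thus $(\hat x^s,\hat\lambda^s)$ converges to a saddle point $(\hat x^\infty,\hat\lambda^\infty)$ of $\mathcal L$. By (23), $(x^\infty,\hat\lambda^\infty)\in\mathcal W^*$. Q.E.D.

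**Remark 3.2.** Under the hypotheses of [1], one may take $\bar f=f$, $\tau=0$ and $\Gamma_s\equiv1$. No error bound is then needed, and the logarithm in (20) disappears. In general, any upper bound for $\tau$ may be used in part (b). If none is available, part (a) still applies, but its rate is only asymptotic.

## 4 A lower bound

We now show that both counts in Theorem 3.1(b) are essentially necessary. The construction adapts the chain examples of [28, 29] for affinely constrained minimization. In those examples the operator is monotone everywhere. Ours is co-coercive on $S$ but not monotone on the whole space, and its optimal multiplier is zero. The rotation argument is the standard resisting oracle of [30].

A deterministic method is given the dimensions, the parameters $\mu,\kappa,\tau,R,\varepsilon$, and the starting point $0$. It may query $f(x)$, $Ax$ and $A^\top y$ at arbitrary, adaptively chosen vectors. It finally outputs a pair $(x,y)$.

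**Theorem 4.1.** Suppose that $\mu\kappa\tau\ge24$ and $0<\varepsilon\le R/(7\mu)$. For every deterministic method and every integer $T\ge1$, there is an instance of (1), of dimension depending on these parameters and $T$, with the following properties.

1. $\mathcal X=R^n$, $b=0$ and $\|A\|\le\kappa$, and there are no inequality constraints.
2. The map $f$ is affine, $1/\mu$-Lipschitz, and $\mu$-co-coercive on $S$. Condition (2) holds with $H=\mu\tau/2$, so (A1) holds with the given $\tau$.
3. There is a KKT point $(x^*,0)$ with $\|x^*\|\le R$.
4. If the method stops within $T$ queries and $\|f(x)-A^\top y\|\le\varepsilon$, then it has made at least $R/(14\mu\varepsilon)$ evaluations of $f$ and at least $\tau\kappa R/(112\varepsilon)$ products.

**Proof.** Put

$$r=\lfloor\mu\kappa\tau/8\rfloor\ge3,\qquad p=\lfloor R/(7\mu\varepsilon)\rfloor\ge1,\qquad t=r^{-1/2}.$$

*The constraints.* Let $\gamma_1=\gamma_r=t$, and $\gamma_i=1$ for $1<i<r$. Define $A_0\in R^{(r-1)\times r}$ by

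$$(A_0\xi)_i=\gamma_{i+1}\xi_{i+1}-\gamma_i\xi_i .$$

Then $\|A_0\|\le2$. The kernel of $A_0$ is spanned by $v_0=(1,t,\dots,t,1)$, and $\|v_0\|^2\le3$.

Summing rows gives $|\gamma_i\xi_i-t\xi_1|\le\sqrt r\,\|A_0\xi\|$ for each $i$. Hence

$$\|\xi-\xi_1v_0\|\le2r\|A_0\xi\|.$$

Let $A$ be block diagonal with $p$ blocks equal to $(\kappa/2)A_0$. Then $\|A\|\le\kappa$, and (2) holds with constant $4r/\kappa\le\mu\tau/2$.

*The operator.* Index the coordinates as $x_{j,i}$, with $1\le j\le p$ and $1\le i\le r$. Use the convention $x_{0,r}=\omega:=R/\sqrt{3p}$. Define

$$f(x)_{j,1}=\frac{x_{j,r}-x_{j-1,r}}{2\mu},\qquad f(x)_{j,i}=0\quad(i\ge2).$$

This map is $1/\mu$-Lipschitz.

Let $Z$ be the lower shift on $R^p$. For $x,x'\in S$, put $\chi_j=x_{j,r}-x'_{j,r}$, which also equals $x_{j,1}-x'_{j,1}$. Since $\|Z\|\le1$,

$$(x-x')^\top(f(x)-f(x'))=\frac{\chi^\top(I-Z)\chi}{2\mu}\ge\frac{\|(I-Z)\chi\|^2}{4\mu}=\mu\|f(x)-f(x')\|^2 .$$

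Thus $f$ is $\mu$-co-coercive on $S$.

Let $v=(v_0,\dots,v_0)\in\ker A$. The point $x^*=\omega v$ satisfies $f(x^*)=0$ and $\|x^*\|\le R$. For all $x$ and $y$, telescoping gives

$$v^\top(f(x)-A^\top y)=\frac{x_{p,r}-\omega}{2\mu}.$$

Since $\|v\|\le\sqrt{3p}$, we conclude that

$$x_{p,r}=0\quad\Longrightarrow\quad\|f(x)-A^\top y\|\ge\frac R{6\mu p}>\varepsilon.\tag{24}$$

*The rotation.* Replace $f$ by $Uf(U^\top\cdot)$ and $A$ by $OAU^\top$. Here $U$ has orthonormal columns $u_{j,i}\in R^{pr+T+1}$, and $O$ has orthonormal columns $o_{j,i}\in R^{p(r-1)+T}$. Properties 1–3 are preserved. So is (24), with $u_{p,r}^\top x$ in place of $x_{p,r}$.

We fix the columns while the method runs, in the order

$$u_{1,1},\ o_{1,1},\ u_{1,2},\ o_{1,2},\ \dots,\ u_{1,r},\ u_{2,1},\ \dots,\ u_{p,r}.$$

Each new column is chosen orthogonal to the earlier columns and to all query vectors seen so far in its space, including the current one. The dimensions allow this.

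Every query vector therefore has zero coordinates along all columns that were unfixed when it was submitted. By the definitions of $f$ and $A_0$, the answer involves only the fixed columns and possibly the next one in the list. The next column is needed only in these cases:

- it is some $u_{j,1}$, and the query is to $f$;
- it is some $o_{j,i}$, and the query is to $A$;
- it is some $u_{j,i}$ with $i\ge2$, and the query is to $A^\top$.

We fix the next column exactly in these cases. Reaching $u_{p,r}$ thus takes at least $p$ evaluations of $f$ and $2p(r-1)$ products.

When the method stops, or after $T$ queries, we choose any remaining columns orthogonal to all query vectors and to the output $x$, if there is one. All answers are consistent with the resulting instance. If $u_{p,r}$ had not been reached, then $u_{p,r}^\top x=0$, and (24) shows that the output fails the accuracy requirement.

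Finally, $p\ge R/(14\mu\varepsilon)$ and $r-1\ge\mu\kappa\tau/16$, which gives the counts in property 4. Q.E.D.

When $\tau\ge1$ and $\mu\kappa\tau\ge24$, the bound (20) becomes

$$O\Big(\frac{\tau\kappa R}{\varepsilon}\log\frac{2R}{\mu\varepsilon}\Big).$$

It therefore matches Theorem 4.1 up to one logarithm, while the number of evaluations of $f$ matches up to an absolute constant.

## 5 Conclusions

Global convergence to a KKT point does not require co-coercivity at infeasible points. If a KKT point exists, it is enough that $f$ be co-coercive on $S$ and Lipschitz on $\mathcal X$, and that the constraints satisfy a linear error bound. Assumption (A1) contains both this setting and that of [1].

With $\tau$ known, the method attains the optimal order of evaluations of $f$. For $\tau\ge1$ and $\mu\kappa\tau\ge24$, its number of matrix-vector products is within a logarithm of the deterministic, dimension-independent optimum. We do not know whether that logarithm can be removed. The absolute constants in the analysis are very large, and we make no claim about numerical performance.
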